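\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Sym}{Sym}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\GI}{\mathsf{GI}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dom}{\vartriangleright}
\newcommand{\xparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{Composable Complete Symmetry Breaking\\ Is as Hard as Lex-Leader}
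\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lex-leader predicates for different groups can safely be added to the same
formula, but complete ones are hard to compute. Other choices of
representatives give complete symmetry breaking in quasi-polynomial time.
We ask whether a method can have both advantages. Call a method
\emph{composable} if it assigns to each permutation group a predicate on that
group's variables, and every conjunction of these predicates keeps an
assignment in each orbit of the generated group.

We show that lex-leader is the easiest composable complete method on every
class of groups closed under renaming variables and taking parallel copies of
the action. Such a class admits a polynomial-time method exactly if one can
decide in polynomial time whether some group element maps each point into a
given list. For row-column symmetries, and for Johnson actions of fixed arity
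at least two, a polynomial-time composable complete method for all namings of
the variables implies $\NP=\coNP$, even with additional variables. Finally,
unless $\NP\subseteq\coNP/\poly$, composable predicates of polynomial size that
are complete for single involutions leave more than $2^{N^{1-\varepsilon}}$
assignments in some orbit on $N$ variables, for every $\varepsilon>0$ and
infinitely many $N$.
\end{abstract}

\section{Introduction}

A static symmetry breaking tool rarely treats the symmetries of a formula as
one group. It finds generators and structured subgroups, writes a symmetry
breaking predicate (SBP) for each, and adds all of them
\cite{AMS03,DBBD16}. This step needs justification. Each of the constraints
$x\ge y$, $y\ge z$ and $z\ge x$ is a complete SBP for a transposition, yet
together they exclude every assignment with exactly one true variable.

The usual justification goes back to Crawford, Ginsberg, Luks and Roy
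\cite{CGLR96}. If all predicates refer to one lexicographic order, then the
least assignment of an orbit, its \emph{lex-leader}, satisfies all of them.
Lexicographic constraints also underlie the framework of van Doornmalen and
Hojny for combining methods in integer programming \cite{DH22}. Specialized
predicates are harder to combine: see \cite{ASS23} for the case of overlapping
row-interchangeability groups.

Lex-leaders are $\NP$-hard to compute \cite{BL83,CGLR96}, even for abelian and
cyclic groups \cite{LR04,ST25}. Narodytska and Walsh obtained hardness for
further orders \cite{NW13,Wal20}. Their most general result covers all orders
with efficient ranking and unranking, but uses groups that permute assignments
and need not come from permutations of variables. For variable symmetries,
Anders, Brenner and Rattan \cite{ABR24} found a very different picture. By
Babai's canonical forms \cite{Bab19}, every permutation group has a complete
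symmetry breaking circuit computable in quasi-polynomial time. For abelian
groups, polynomial time suffices \cite{BL83}. The obstacle that \cite{ABR24}
identifies for row-column symmetries and Johnson actions is that
polynomial-time SBPs would put graph isomorphism in $\coNP$, which is unproven
but plausible.

These better algorithms treat one group at a time, and their outputs for two
groups may contradict each other. This suggests a question that, to our
knowledge, has not been studied. \emph{Is there a method of complete symmetry
breaking that is cheaper than lex-leader, and whose predicates can still be
combined freely?}

\subsection{Our Results}

A \emph{scheme} $\psi$ assigns to each permutation group $G\le\Sym(\Omega)$ a
predicate $\psi_G$ on the variables $\Omega$. It is \emph{composable} if every
conjunction $\psi_{G_1}\wedge\dots\wedge\psi_{G_k}$ accepts an assignment in
each orbit of $\langle G_1,\dots,G_k\rangle$. It is \emph{complete} if every
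$\psi_G$ accepts exactly one assignment per orbit. We do not assume that the
scheme minimizes any order. What the definition does require is that $\psi_G$
is chosen without knowledge of other groups or of variables outside $\Omega$.

A scheme is \emph{efficient} on a class of groups if circuits for its
predicates can be computed in polynomial time for the groups of that class and
for transpositions. Nothing is assumed about the cost of its other predicates.
Section~\ref{sec:schemes} gives the formal definitions.

\xparagraph{Lex-Leader Is Optimal.}
Our first result recovers the lex-leader predicate $\lex_G$ of any group from
any composable complete scheme. We write $G^{[r]}$ for $G$ acting
simultaneously on $r$ parallel copies of its domain.

\begin{theorem}\label{thm:reduction}
Let $\psi$ be a composable complete scheme and let $G$ be a permutation group
on $n$ variables. There is a group $\widehat G$, obtained by naming the
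variables of $G^{[r]}$ for some $r=O(n^3)$, such that
\[
 \lex_G(x)=\bigwedge_{i=1}^{n}
 \bigl(\neg x_i\vee\psi_{\widehat G}(\theta_i(x))\bigr)
 \qquad\text{for all }x\in\{0,1\}^n .
\]
Each entry of each assignment $\theta_i(x)$ is a fixed function of at most two
entries of $x$.
\end{theorem}

The reduction leads to an exact criterion for tractability. For a class $\cC$
of permutation groups, $\List(\cC)$ asks whether a given $G\in\cC$ has an
element mapping every point into a given list. For automorphism groups of
graphs, this problem is due to Lubiw \cite{Lub81}.

\begin{theorem}\label{thm:criterion}
Let $\cC$ be closed under renaming variables and taking parallel copies. The
following are equivalent.
\begin{enumerate}
\item Some composable complete scheme is efficient on $\cC$.
\item The lex-leader scheme is efficient on $\cC$.
\item $\List(\cC)\in\cP$.
\end{enumerate}
The equivalence also holds if additional variables are allowed in the first two
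statements and $\cP$ is replaced by $\coNP$ in the third.
\end{theorem}

In particular, no composable complete scheme is efficient on elementary abelian
$2$-groups unless $\cP=\NP$ (Corollary~\ref{cor:abelian}), although each of
these groups is easy on its own.

\xparagraph{Matrix Models and Johnson Actions.}
The hard families of \cite{ABR24} are not closed under parallel copies, so they
need a separate argument. For composable schemes, it strengthens the conclusion
$\GI\in\coNP$ to a collapse of the polynomial hierarchy.

\begin{theorem}\label{thm:matrix}
Let $\cC$ consist of all row-column groups, or of all Johnson groups of a fixed
arity $t\ge2$, under all namings of their variables. Suppose that a composable
scheme is complete on $\cC$ and on groups of order two, and is efficient with
additional variables on $\cC$. Then $\NP=\coNP$.
\end{theorem}

\xparagraph{Incomplete Predicates.}
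In practice one keeps composability and gives up completeness on large groups.
We show that almost exponentially many symmetric assignments then survive in
the worst case.

\begin{theorem}\label{thm:incomplete}
Let $\psi$ be composable and complete on groups of order two. Suppose that its
predicates for elementary abelian $2$-groups have polynomial-size circuits with
additional variables. Unless $\NP\subseteq\coNP/\poly$, for every
$\varepsilon>0$ and infinitely many $N$ there is such a group $G$ on $N$
variables for which $\psi_G$ accepts more than $2^{N^{1-\varepsilon}}$
assignments of a single orbit.
\end{theorem}

The conclusion also holds for every scheme with such circuits that accepts all
lex-leaders, however it is encoded (Remark~\ref{rem:relax}).

\xparagraph{Method.}
The predicates for transpositions define a linear order on the variables.
We show that composability forces the predicates of larger groups to prefer
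assignments whose ones come earlier in this order. This preference is only a
partial order, and it does not determine the scheme. The reductions therefore
construct orbits in which the partial order alone separates solutions of a hard
problem from non-solutions. Table~\ref{tab:overview} summarizes the
consequences.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.29\textwidth}p{0.36\textwidth}p{0.26\textwidth}@{}}
\toprule
Groups & Complete & Complete and composable\\
\midrule
row-interchangeability & polynomial & polynomial\\
automorphisms of trees & polynomial & polynomial\\
elementary abelian $2$-groups & polynomial \cite{BL83}
  & $\Rightarrow\NP=\coNP$\\
row-column, Johnson
  & quasi-polynomial;\newline $\Rightarrow\GI\in\coNP$ \cite{ABR24}
  & $\Rightarrow\NP=\coNP$\\
\bottomrule
\end{tabular}
\caption{Time needed to compute symmetry breaking circuits, in the worst case
over namings of the variables. An arrow marks a consequence of polynomial time,
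even with additional variables. Johnson groups have fixed arity at least two.}
\label{tab:overview}
\end{table}

\section{Preliminaries}

\subsection{Assignments and Circuits}

Variables are named by positive integers, and $[n]=\{1,\dots,n\}$. An
\emph{assignment} of a finite set $\Omega$ of variables is a map
$\theta\colon\Omega\to\{0,1\}$. For $I\subseteq\Omega$, we write $\theta(I)$
for the number of ones in $I$. A \emph{predicate} on $\Omega$ is a Boolean
function of these assignments. We apply it to assignments of larger sets by
restriction. A circuit $C$ computes a predicate \emph{with additional
variables} if the predicate accepts $\theta$ exactly when $C(\theta,y)=1$ for
some $y$. This includes CNF encodings with auxiliary variables.

\subsection{Permutation Groups}

A permutation group $G\le\Sym(\Omega)$ is given by its domain $\Omega$ and a
list of generators. It fixes all other variables, and acts on assignments by
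$\theta^g(\omega^g)=\theta(\omega)$. The group $G^{[r]}$ acts on
$\Omega\times[r]$ by $(\omega,j)^g=(\omega^g,j)$. To \emph{name} or
\emph{rename} the variables of a group is to transport it along a bijection
from its domain to a set of variables.

The \emph{row-column group} is $\Sym(n)\times\Sym(m)$ acting on
$[n]\times[m]$. A \emph{Johnson group} of arity $t$ is $\Sym(n)$ acting on the
$t$-subsets of $[n]$. The groups $\Sym(n)^{[r]}$ are the
\emph{row-interchangeability groups}.

It is convenient to describe lists by their complements. A permutation $g$
\emph{uses} the pairs $(a,a^g)$, and \emph{avoids} a set
$F\subseteq\Omega^2$ if it uses no pair of $F$.

\begin{problem}[$\List(\cC)$]
Given a group $G\le\Sym(\Omega)$ from $\cC$ and $F\subseteq\Omega^2$, does some
element of $G$ avoid $F$?
\end{problem}

Here and below, membership of the input group in $\cC$ is a promise.

\subsection{Symmetry Breaking Schemes}\label{sec:schemes}

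\begin{definition}
A \emph{scheme} $\psi$ assigns to every permutation group $G\le\Sym(\Omega)$ a
predicate $\psi_G$ on $\Omega$.
\begin{itemize}
\item It is \emph{composable} if, for all $k\ge1$ and all groups
$G_i\le\Sym(\Omega_i)$ with $i\in[k]$, each orbit of
$\langle G_1,\dots,G_k\rangle$ on the assignments of $\bigcup_i\Omega_i$
contains an assignment accepted by every $\psi_{G_i}$.
\item It is \emph{complete on} $G$ if $\psi_G$ accepts exactly one assignment
in each orbit of $G$. It is \emph{complete} if this holds for all $G$.
\item It is \emph{efficient on} $\cC$ if a circuit for $\psi_G$ can be computed
in polynomial time whenever $G\in\cC$ or $G=\Sym(\{u,v\})$. Efficiency
\emph{with additional variables} is defined in the same way.
\end{itemize}
\end{definition}

The \emph{lex-leader scheme} reads assignments in increasing order of variable
names, and $\lex_G$ accepts the lexicographically least assignment of each
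orbit. It is complete and composable. So is every scheme that fixes a real
weight for each variable and minimizes the total weight of the true variables,
with ties broken lexicographically. In both cases, the optimum of an orbit of
$\langle G_1,\dots,G_k\rangle$ cannot be improved by any $G_i$.

\section{Composability and Dominance}\label{sec:dominance}

Throughout this section, $\psi$ is composable and complete on groups of order
two. We begin with the way in which one predicate constrains another.

\begin{lemma}\label{lem:transfer}
Let $H\le\Sym(\Omega)$, and let $G_1,\dots,G_k$ have domains contained in
$\Omega$. Let $O$ be a set of assignments of $\Omega$ invariant under all these
groups. If $\theta$ is the only member of $O$ accepted by every $\psi_{G_i}$,
then $\psi_H$ accepts $\theta$.
\end{lemma}
\begin{proof}
The set $O$ contains an orbit of $\langle G_1,\dots,G_k,H\rangle$. Some member
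of this orbit is accepted by all $k+1$ predicates, and it can only be $\theta$.
\end{proof}

For distinct variables $u,v$, write $u\prec v$ if the predicate for
$\Sym(\{u,v\})$ accepts $(u,v)=(1,0)$. It then rejects $(u,v)=(0,1)$.

\begin{lemma}\label{lem:order}
The relation $\prec$ is a strict linear order on the variables.
\end{lemma}
\begin{proof}
By completeness, exactly one of $u\prec v$ and $v\prec u$ holds. If
$u\prec v\prec w\prec u$, the three predicates together reject every assignment
of $\{u,v,w\}$ with exactly one true variable. These assignments form an orbit
of the generated group, which contradicts composability.
\end{proof}

\begin{remark}\label{rem:sort}
If $\psi$ is efficient on some class, we can sort the variables $1,\dots,N$ by
$\prec$ in time polynomial in $N$. If it is efficient with additional
variables, the sorted list has a polynomial-size certificate. It consists of
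values of the additional variables witnessing $u\prec v$ for all consecutive
entries $u,v$.
\end{remark}

Let $\theta\ne\eta$ be assignments of $\Omega$ with
$\theta(\Omega)=\eta(\Omega)$. We say that $\theta$ \emph{dominates} $\eta$,
written $\theta\dom\eta$, if $\theta(I)\ge\eta(I)$ for every initial segment
$I$ of $(\Omega,\prec)$. This is Gale's order on sets of equal size
\cite{Gal68}. For Boolean term orders \cite{Mac99}, compatibility with
dominance follows from transitivity and an additivity axiom. We have no order
on assignments to start from, and argue with involutions instead.

\begin{lemma}\label{lem:involution}
Let $\rho\in\Sym(\Omega)$ be an involution. If $\eta^\rho\dom\eta$, then
$\psi_{\langle\rho\rangle}$ rejects $\eta$.
\end{lemma}
\begin{proof}
Put $\theta=\eta^\rho$. Let $p_1\prec\dots\prec p_k$ be the variables true in
$\theta$ and false in $\eta$. Let $q_1\prec\dots\prec q_k$ be those true in
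$\eta$ and false in $\theta$. Dominance, applied to the initial segment ending
at $q_i$, gives $p_i\prec q_i$. Define
$\sigma=(p_1\,q_1)\cdots(p_k\,q_k)\in\Sym(\Omega)$.

Consider the orbit of $\theta$ under the group generated by the $k$
transpositions $(p_i\,q_i)$. It is invariant under $\sigma$, and $\theta$ is
its only member accepted by the predicates of all $k$ transpositions. By
Lemma~\ref{lem:transfer}, $\psi_{\langle\sigma\rangle}$ accepts $\theta$. It
therefore rejects $\theta^\sigma=\eta$.

The set $\{\theta,\eta\}$ is invariant under both $\sigma$ and $\rho$. A second
application of Lemma~\ref{lem:transfer} shows that
$\psi_{\langle\rho\rangle}$ accepts $\theta$, and hence rejects $\eta$.
\end{proof}

\begin{corollary}\label{cor:undominated}
Every orbit of a group $G$ contains an assignment $\eta$ that is accepted by
$\psi_G$ and is not dominated by $\eta^\rho$ for any involution $\rho\in G$.
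\end{corollary}
\begin{proof}
Apply composability to $G$ together with all its subgroups of order two.
\end{proof}

The corollary says nothing about groups of odd order. To treat all groups, we
use involutions from outside $G$. Call an assignment \emph{thin} for
$G\le\Sym(\Omega)$ if, on each orbit of $G$ on $\Omega$, it takes one of the
two truth values at most once.

\begin{lemma}\label{lem:thin}
Suppose that $\psi$ is also complete on $G$ and on cyclic groups. If $\eta$ is
thin and $\eta^g\dom\eta$ for some $g\in G$, then $\psi_G$ rejects $\eta$.
\end{lemma}
\begin{proof}
Assume that $\psi_G$ accepts $\eta$, and let
$C=\langle g\rangle\le\Sym(\Omega)$. Lemma~\ref{lem:transfer} with $O=\eta^G$
shows that $\psi_C$ accepts $\eta$. By completeness, it accepts no other member
of $\eta^C$.

On every cycle of $g$ on which $\eta$ is not constant, there is a point $a$
whose value occurs nowhere else on the cycle. Define $\rho$ on this cycle as
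the reflection $a^{g^j}\mapsto a^{g^{1-j}}$. Let $\rho$ fix the points of all
other cycles. Then $\rho^2=1$. In $\eta^{g^j}$, the exceptional value of the
cycle sits at $a^{g^j}$. Consequently,
\[
 \bigl(\eta^{g^j}\bigr)^\rho=\eta^{g^{1-j}}\qquad\text{for all integers }j.
\]
Thus $\eta^C$ is invariant under $\rho$, and $\psi_{\langle\rho\rangle}$
accepts $\eta$ by Lemma~\ref{lem:transfer}. But $\eta^\rho=\eta^g\dom\eta$, so
$\rho$ is an involution and Lemma~\ref{lem:involution} gives a contradiction.
\end{proof}

\section{Lex-Leader and Lists}\label{sec:lists}

In this section, we prove Theorems~\ref{thm:reduction}
and~\ref{thm:criterion}. Section~\ref{sec:tests} translates forbidden pairs
into dominance. Section~\ref{sec:reduction} uses this translation to recover
lex-leader, and Section~\ref{sec:criterion} derives the criterion.

\subsection{Encoding Forbidden Pairs}\label{sec:tests}

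Let $G\le\Sym(n)$, and let $(a_1,b_1),\dots,(a_m,b_m)$ be a sequence of pairs
from $[n]^2$, called \emph{tests}. We introduce variables $u_{j,c}$ and
$v_{j,c}$ for $j\in[m]$ and $c\in[n]$, and let $G$ act on the index $c$. This
action is $G^{[2m]}$. We name the variables so that they appear in $\prec$ as
follows:
\begin{equation}\label{eq:layout}
 u_{1,b_1},\dots,u_{m,b_m},\qquad
 \text{the pairs }u_{j,c},v_{j,c}\text{ with }c\ne b_j,\qquad
 v_{m,b_m},\dots,v_{1,b_1}.
\end{equation}
In the middle part, the two variables of each pair are consecutive. Any set of
$2mn$ variables can be used for this purpose.

Given a set of \emph{active} tests, define an assignment $\theta$ by
\[
 \theta(v_{j,c})=1\iff\text{test $j$ is active and }c=a_j,
 \qquad \theta(u_{j,c})=1-\theta(v_{j,c}).
\]
Every member of its orbit is thin. We say that $g\in G$ \emph{fails} test $j$
if the test is active and $a_j^g=b_j$. Equivalently,
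$\theta^g(v_{j,b_j})=1$. Let $f_j(g)$ count the tests among the first $j$ that
$g$ fails.

\begin{lemma}\label{lem:tests}
If $f_j(g)\le f_j(h)$ for all $j\in[m]$ and $f_m(g)<f_m(h)$, then
$\theta^g\dom\theta^h$.
\end{lemma}
\begin{proof}
Let $I$ be an initial segment of \eqref{eq:layout}, and put
$d=\theta^g(I)-\theta^h(I)$. If $I$ consists of the first $j\le m$ variables,
or of all but the last $j\le m$ variables, then $d=f_j(h)-f_j(g)\ge0$.
Otherwise, $I$ ends in the middle part. Each complete pair contributes exactly
one true variable to both assignments, and $I$ cuts at most one pair. Hence
$d\ge f_m(h)-f_m(g)-1\ge0$. The assignments are distinct because they differ on
the first $m$ variables.
\end{proof}

\subsection{Recovering Lex-Leader}\label{sec:reduction}

We now fix a sequence of tests consisting of three parts, in this order:
\begin{enumerate}
\item every pair $(a,b)$ with $a\ne b$, repeated $n+1$ times;
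\item every diagonal pair $(a,a)$, repeated $n+1$ times;
\item every pair $(a,b)$ with $a\ne b$, once.
\end{enumerate}
Thus $m\le(n+2)n^2$. Let $\widehat G$ be the resulting group on the variables
$1,\dots,2mn$. For $F\subseteq[n]^2$, activate the tests in the first two parts
that belong to $F$, and all tests in the third part. Call the resulting
assignment $\theta_F$. The group $\widehat G$ does not depend on $F$.

\begin{lemma}\label{lem:special}
Let $\psi$ be composable and complete. If $F$ contains exactly one diagonal
pair, then $\psi_{\widehat G}$ accepts $\theta_F$ if and only if no element of
$G$ avoids $F$.
\end{lemma}
\begin{proof}
Let $(i,i)$ be the diagonal pair in $F$. The identity fails the $n+1$ copies of
this test and no other test.

Suppose that $g$ avoids $F$. Then $g$ fails no test in the first two parts and
at most $n$ in the third. Lemma~\ref{lem:tests} gives
$\theta_F^g\dom\theta_F$, so $\theta_F$ is rejected by Lemma~\ref{lem:thin}.

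Now suppose that no element avoids $F$, and let $h\ne1$. Either $h$ fails at
least $n+1$ tests in the first part, or it fails all copies of $(i,i)$. In both
cases, $f_j(1)\le f_j(h)$ for all $j$. As $h$ also fails a test in the third
part, we have $f_m(1)<f_m(h)$. Thus $\theta_F\dom\theta_F^h$, and $\theta_F^h$
is rejected by Lemma~\ref{lem:thin}. The accepted member of the orbit must be
$\theta_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Identify the domain of $G$ with $[n]$ in increasing order of names. For
$x\in\{0,1\}^n$ and $i\in[n]$, put
\[
 F_i(x)=\{(a,b): b<i,\ x_a\ne x_b\}\cup\{(a,i):x_a=1\}.
\]
An element $g$ avoids $F_i(x)$ exactly if $x^g$ agrees with $x$ before position
$i$ and is zero at position $i$. Therefore,
\begin{equation}\label{eq:lex}
 \lex_G(x)=1\iff
 \text{for every $i$ with $x_i=1$, no element of $G$ avoids }F_i(x).
\end{equation}
If $x_i=1$, the only diagonal pair of $F_i(x)$ is $(i,i)$. So the claimed
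identity follows from Lemma~\ref{lem:special} with
$\theta_i(x)=\theta_{F_i(x)}$. The entries belonging to a test $(a,b)$ depend
only on $x_a$ and $x_b$.
\end{proof}

\subsection{A Criterion for Tractability}\label{sec:criterion}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
The second statement implies the first, since $\lex$ is composable and
complete. The third implies the second by \eqref{eq:lex} and the standard
translation of algorithms into circuits. In the $\coNP$ version, the additional
variables hold the certificates of the at most $n$ no-instances.

Assume the first statement. We may rename the domain of the input group to
$[n]$, and we have $\widehat G\in\cC$. Call an instance $(G,F)$ \emph{special}
if $F$ contains exactly one diagonal pair. By Remark~\ref{rem:sort} and
Lemma~\ref{lem:special}, special instances can be decided in polynomial time.
With additional variables, special no-instances can be certified in polynomial
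time.

\textit{(Reduction to Special Instances.)}
Let $F=\{e_1,\dots,e_\ell\}$ be arbitrary, and put $E_j=\{e_1,\dots,e_j\}$.
Suppose that $g\in G$ avoids $E_{j-1}$ and uses $e_j$. Then
\[
 F'=\bigl\{(a,b^{g^{-1}}):(a,b)\in E_j\bigr\}
\]
contains exactly one diagonal pair. Moreover, $h$ avoids $F'$ if and only if
$hg$ avoids $E_j$.

\textit{(Certificate.)}
If $(G,F)$ is a no-instance, let $j$ be least such that no element avoids
$E_j$. The certificate consists of $j$, an element $g$ avoiding $E_{j-1}$, and
a certificate that $(G,F')$ is a no-instance. The verifier checks that $g$
avoids $E_{j-1}$ and uses $e_j$, tests $g\in G$ by the Schreier--Sims
algorithm, and checks the last certificate. Acceptance implies that no element
avoids $E_j\subseteq F$. This proves the $\coNP$ version.

\textit{(Deterministic Algorithm.)}
We can also find a solution of a special yes-instance. Go through the
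off-diagonal pairs, and forbid each one whose addition leaves a yes-instance.
Let $h$ avoid the final set. An off-diagonal pair not used by $h$ would have
been forbidden when it was considered. So the remaining off-diagonal pairs are
exactly those used by $h$, and they determine $h$.

For a general instance, start with $g=1$ and process $j=1,\dots,\ell$. If $g$
uses $e_j$, solve $(G,F')$. Reject if it has no solution, and otherwise replace
$g$ by $hg$ for a solution $h$. After step $j$, the element $g$ avoids $E_j$.
Accept if all steps succeed.
\end{proof}

The list problem is hard for very simple groups. The following construction is
a variant of the known reductions for fixed-point-free elements \cite{CW10}.
Let $H_k$ be the group induced by the vectors $c\in(\F_2^2)^k$ on
$\binom{[k]}2\times\F_2^2$ through
\[
 (\{p,q\},z)\longmapsto(\{p,q\},\,z+c_p+c_q).
\]
For a graph $\Gamma$ on $[k]$, the permutation induced by $c$ avoids
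\begin{equation}\label{eq:coloring}
 \bigl\{\bigl((e,0),(e,0)\bigr):e\in E(\Gamma)\bigr\}
\end{equation}
exactly if $c$ is a proper $4$-coloring. Theorem~\ref{thm:criterion} now gives
the following.

\begin{corollary}\label{cor:abelian}
If a composable complete scheme is efficient on the elementary abelian
$2$-groups whose orbits on variables have size at most four, then $\cP=\NP$. If
it is efficient on them with additional variables, then $\NP=\coNP$.
\end{corollary}

\section{Row-Column Symmetries and Johnson Actions}\label{sec:matrix}

In Lemma~\ref{lem:tests}, complementary pairs keep the middle part of the order
balanced. Row and column permutations can separate such pairs. We therefore
order the middle part pseudorandomly, so that it is approximately balanced for
every member of the orbit. We then make the gains at both ends larger than the
error.

\subsection{Setting}

We treat both families together. A vertex set $V$ has one or two \emph{sides}.
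In the Johnson case there is one side, and the \emph{cells} are the $t$-subsets
of $V$. In the row-column case there are two sides, $t=2$, and a cell consists
of one vertex from each side. In both cases, $G$ is the group of
side-preserving permutations of $V$ acting on cells. Implied constants in this
section depend only on $t$.

An \emph{instance} consists of a graph $\Gamma$ with the same number of sides
and an integer $s$. In the Johnson case, a \emph{solution} is a clique on $s$
vertices. In the row-column case, $\Gamma$ is bipartite, and a solution is a
complete bipartite subgraph with $s$ vertices on each side. Both problems are
$\NP$-complete \cite[GT19, GT24]{GJ79}. We may assume that $s\ge t$ and that
each side of $\Gamma$ has at least $s$ vertices.

Our source of pseudorandomness is Vinogradov's classical bilinear estimate. We
include the short proof of the form we need.

\begin{lemma}\label{lem:discrepancy}
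Let $p$ be a prime, let $J\subseteq\{0,\dots,p-1\}$ be an interval, and let
$\phi_1,\dots,\phi_t\colon\F_p^*\to[0,1]$, where $t\ge2$. Then
\[
 \Bigl|\sum_{z_1,\dots,z_t\in\F_p^*}
 \Bigl(\mathbf 1_J(z_1\cdots z_t)-\frac{|J|}{p}\Bigr)
 \prod_{i=1}^t\phi_i(z_i)\Bigr|=O\bigl(p^{t-1/3}\bigr).
\]
\end{lemma}
\begin{proof}
Let $\zeta=e^{2\pi\mathrm i/p}$ and write
$\mathbf 1_J(z)-|J|/p=\sum_{c=1}^{p-1}\gamma_c\zeta^{cz}$. Summing a geometric
series gives $|\gamma_c|\le1/(2\min(c,p-c))$, so
$\sum_c|\gamma_c|\le1+\ln p$. Fix $c$ and $z_3,\dots,z_t$. The matrix
$(\zeta^{cz_1\cdots z_t})_{z_1,z_2\in\F_p}$ has operator norm $\sqrt p$, and
$\phi_1,\phi_2$ have Euclidean norm at most $\sqrt p$. The sum over $z_1,z_2$
thus has absolute value at most $p^{3/2}$. The total is at most
$(1+\ln p)p^{t-1/2}$.
\end{proof}

\subsection{Encoding an Instance}

Call a set of vertices a \emph{$k$-block} if it has exactly $k$ vertices on
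each side.

\begin{lemma}\label{lem:host}
From an instance $(\Gamma,s)$, one can compute in polynomial time a
polynomially bounded integer $w$ with the following property. For every even
$b\ge2$, one can construct, in time polynomial in $b$ and the instance size, an
integer $k$, a set $V$ of $wb$ vertices with at least $2k$ on each side, and an
assignment $\theta$ of its cells. Every $\eta\in\theta^G$ satisfies the
following.
\begin{enumerate}
\item There is a partition of $V$ into $w$ parts, each within one side, such
that the value of $\eta$ on a cell depends only on the parts containing its
vertices, counted with multiplicity.
\item If the instance has no solution, then inside every $k$-block, $\eta$
takes each truth value on at least $b^t$ cells.
\item If the instance has a solution and $U\subseteq V$ has at most $4k$
vertices, there are disjoint $k$-blocks $Q_0,Q_1\subseteq V\setminus U$ such
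that $\eta$ equals $e$ on all cells inside $Q_e$, for $e\in\{0,1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The three properties are invariant under $G$, so we prove them for $\theta$.

\textit{(Construction.)}
Put $K=16s|V(\Gamma)|$, $a=CK^{6t}$ and $w=Ka$, for a sufficiently large
integer constant $C$. Let
\[
 V=\{0,1\}\times[8s]\times V(\Gamma)\times[a]\times[b],
 \qquad k=\bigl(s-\tfrac12\bigr)ab,
\]
with sides inherited from $\Gamma$. Each side has at least $2k$ vertices.
Fixing the first two, three or four coordinates defines a \emph{copy}, a
\emph{class} or a \emph{bunch}, respectively. There are $K$ classes of size
$ab$ and $w$ bunches of size $b$. The \emph{type} of a copy is its first
coordinate.

Two classes are \emph{compatible} if they lie in the same copy and correspond
to equal or adjacent vertices of $\Gamma$. A cell is \emph{planted} if the
classes of its vertices are pairwise compatible. On a planted cell, let
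$\theta$ be the type of its copy.

Choose a prime $w<q\le2w$, and label the bunches by distinct elements of
$\F_q^*$. On a cell that is not planted, let $\theta$ be one exactly if the
product of the bunch labels of its $t$ vertices lies in
$J=\{0,\dots,(q-1)/2\}$. The partition into bunches gives the first property.

\textit{(No Solution.)}
Let $P$ be a $k$-block. Call a class \emph{heavy} if it contains at least
$ab/(2K)$ vertices of $P$. The other classes together contain fewer than $ab/2$
vertices of $P$. On each side, the heavy classes therefore contain more than
$(s-1)ab$ vertices, and we can choose $s$ of them.

Since there is no solution, two chosen classes are incompatible. In the
row-column case, they can be taken from different sides. In the Johnson case,
add $t-2$ further chosen classes. We obtain distinct heavy classes
$C_1,\dots,C_t$ such that any choice of one vertex from each is a cell that is
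not planted.

For a bunch $B\subseteq C_i$ with label $z$, put $\phi_i(z)=|B\cap P|/b$, and
let $\phi_i$ vanish elsewhere. Then $\sum_z\phi_i(z)\ge a/(2K)$. Both $J$ and
its complement are intervals of length at least $q/3$. By
Lemma~\ref{lem:discrepancy}, each truth value occurs on at least
\[
 b^t\Bigl(\frac13\Bigl(\frac a{2K}\Bigr)^{t}
 -O\bigl(K^ta^{t-1/3}\bigr)\Bigr)
\]
cells inside $P$. The ratio of the error to the main term is
$O(K^{2t}a^{-1/3})=O(C^{-1/3})$. For large $C$, the count is at least $b^t$.

\textit{(A Solution Exists.)}
For each $e\in\{0,1\}$, one of the $8s$ copies of type $e$ contains at most
$4k/(8s)<ab/2$ vertices of $U$. In this copy, the classes of the solution have
$sab$ vertices on each side. After removing $U$, they still contain a $k$-block
$Q_e$. All cells inside $Q_e$ are planted and have value $e$.
\end{proof}

\subsection{Hardness of Composable Symmetry Breaking}

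\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
We give polynomial-time verifiable certificates that an instance $(\Gamma,s)$
has no solution. Apply Lemma~\ref{lem:host} with $b=C'w^{6t}$, for a
sufficiently large even constant $C'$.

\textit{(Ordering the Cells.)}
Fix disjoint $k$-blocks $P_0,P_1$. Let $L$ be the set of cells inside $P_1$,
let $R$ be the set of cells inside $P_0$, and let $M$ contain the other cells.
Choose a prime $wb<p\le2wb$, and label the vertices by distinct elements of
$\F_p^*$. The \emph{key} of a cell is the product of its vertex labels, read as
an integer in $[p-1]$. We list $L$ first, then $M$ in nondecreasing order of
keys, and $R$ last. If there are $N$ cells, we name them by the variables
$1,\dots,N$ so that this list is sorted by $\prec$. With these names,
$G\in\cC$.

\textit{(The Middle Part Is Balanced.)}
We claim that for each initial segment $I$ of $M$ there is $\lambda\in[0,1]$
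such that
\begin{equation}\label{eq:balanced}
 |\eta(I)-\lambda\,\eta(M)|\le b^t/2
 \qquad\text{for all }\eta\in\theta^G.
\end{equation}
At most $p^{t-1}$ cells share a key. Up to that many cells, $I$ consists of the
cells of $M$ with key in some interval $J$. Put $\lambda=|J|/p$.

Given $\eta$, refine its partition from Lemma~\ref{lem:host} by $P_0$ and
$P_1$. This yields at most $3w$ parts. Whether a $t$-tuple of distinct vertices
forms a cell of $M$ with value one depends only on the parts containing its
entries. Up to $O(p^{t-1})$ tuples with repeated entries, the set of these
tuples is therefore a disjoint union of at most $(3w)^t$ Cartesian products.
Each cell corresponds to $t!$ tuples. Applying Lemma~\ref{lem:discrepancy} to
the indicator functions of the factors of each product gives
\[
 |\eta(I)-\lambda\,\eta(M)|=O\bigl(w^tp^{t-1/3}\bigr)
 =O\bigl(w^{2t}b^{t-1/3}\bigr).
\]
For large $C'$, this proves \eqref{eq:balanced}.

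\textit{(Certificate.)}
Call $\eta\in\theta^G$ \emph{deficient} if it has at least $b^t$ zeros in $L$
and at least $b^t$ ones in $R$. A certificate consists of the sorted list of
variables, certified as in Remark~\ref{rem:sort}, a side-preserving permutation
$g$ of $V$, and values for the additional variables of the circuit for
$\psi_G$.

\textit{(Verifier.)}
The verifier checks the sorted list, and constructs $G$, $\theta$ and the
circuit for $\psi_G$. It accepts if $\theta^g$ is deficient and satisfies the
circuit with the given additional values. As $t$ is fixed, this takes
polynomial time.

\textit{(Correctness of Verifier.)}
If the instance has no solution, every member of $\theta^G$ is deficient by
Lemma~\ref{lem:host}. The member accepted by $\psi_G$ yields a certificate.

Suppose that the instance has a solution, and let $\eta\in\theta^G$ be
deficient. We show that $\psi_G$ rejects $\eta$. Take $Q_0,Q_1$ from
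Lemma~\ref{lem:host} for $U=P_0\cup P_1$. The four blocks are pairwise
disjoint. Hence some involution $\rho\in G$ exchanges $P_0$ with $Q_0$ and
$P_1$ with $Q_1$. The assignment $\eta'=\eta^\rho$ is one on $L$ and zero on
$R$.

We check that $\eta'\dom\eta$. The required inequality is immediate for initial
segments contained in $L$ and for those containing $L\cup M$. Let $\alpha$ be
the number of zeros of $\eta$ in $L$, and $\beta$ its number of ones in $R$.
Since the total number of ones is preserved, $\eta'(M)-\eta(M)=\beta-\alpha$.
For an initial segment $I$ of $M$, inequality \eqref{eq:balanced} gives
\[
 \eta'(L\cup I)-\eta(L\cup I)\ge\alpha+\lambda(\beta-\alpha)-b^t
 =(1-\lambda)\alpha+\lambda\beta-b^t\ge0 .
\]
Thus $\eta^\rho\dom\eta$. The predicate $\psi_G$ accepts only one member of
$\theta^G$, and by Corollary~\ref{cor:undominated} that member is not $\eta$.
\end{proof}

The verifier knows which variable represents which cell. So the theorem remains
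true if this arrangement is supplied to the symmetry breaking algorithm.

\section{Incomplete Symmetry Breaking}\label{sec:incomplete}

If a predicate is incomplete, an accepted non-solution no longer proves that no
solution exists. We therefore place many instances side by side. A predicate
that accepts few assignments must then distinguish yes-instances from
no-instances on average. The passage to nonuniform certificates is in the
spirit of lower bounds for instance compression \cite{FS11}, and the use of the
minimax theorem follows Drucker \cite{Dru15}.

\begin{proof}[Proof of Theorem~\ref{thm:incomplete}]
Suppose that, for some $\varepsilon\in(0,1)$ and all large $N$, the predicates
of elementary abelian $2$-groups on $N$ variables accept at most
$2^{N^{1-\varepsilon}}$ assignments per orbit. For large $k$, we construct a
polynomial-size nondeterministic circuit for the set $X$ of graphs on $[k]$
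that are not $4$-colorable. Let $Y$ be the set of the other graphs on $[k]$.

\textit{(Construction.)}
Apply Section~\ref{sec:tests} to the group $H_k$, with the $m=\binom k2$ tests
$((e,0),(e,0))$. This uses $N_0=8m^2$ variables. A graph $\Gamma$ activates the
tests in \eqref{eq:coloring}. A coloring fails no test exactly if it is proper.

Put $r=(2N_0)^{\lceil1/\varepsilon\rceil}$ and $N=rN_0$, so that
$N^{1-\varepsilon}\le r/2<r-1$. Split the variables $1,\dots,N$ into $r$
intervals of $\prec$ of length $N_0$. Place one copy of the construction on
each interval, and let $G$ be the direct product of the $r$ groups.

A tuple of graphs $(\Gamma_1,\dots,\Gamma_r)$ determines an orbit of $G$. The
\emph{profile} of a member of this orbit is the vector in $\{0,1\}^r$ whose
$i$-th bit says whether the first $m$ variables of interval $i$ are all true.
This happens exactly if the coloring applied on that interval is proper for
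$\Gamma_i$. For $\pi\in\{0,1\}^r$, let $E_\pi(\Gamma_1,\dots,\Gamma_r)$ state
that $\psi_G$ accepts a member of the orbit with profile $\pi$. By guessing the
colorings and the additional variables, we obtain nondeterministic circuits for
all $E_\pi$ of a common size bound $S=k^{O(1)}$.

\textit{(The True Profile Survives.)}
Suppose that $\pi_i=1$ exactly when $\Gamma_i\in Y$. We claim that $E_\pi$
holds. Take $\eta$ from Corollary~\ref{cor:undominated}. Its profile is zero
wherever $\Gamma_i\in X$. If it were zero at some $i$ with $\Gamma_i\in Y$, we
could replace the coloring on interval $i$ by a proper one. This change is made
by an involution of $G$. By Lemma~\ref{lem:tests}, the result dominates $\eta$
on that interval, and hence on all $N$ variables. This contradicts the choice
of $\eta$.

\textit{(A Zero-Sum Game.)}
One player chooses a function $C$ on graphs with a nondeterministic circuit of
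size at most $S$. The other chooses $(\Gamma,\Delta)\in X\times Y$. The first
player receives $C(\Gamma)-C(\Delta)$. We claim that the value of this finite
game exceeds $1/(2r)$.

Otherwise, the marginals of an optimal strategy of the second player are
distributions $\mu_0$ on $X$ and $\mu_1$ on $Y$ such that
\begin{equation}\label{eq:game}
 \mathbb E_{\mu_0}[C]-\mathbb E_{\mu_1}[C]\le\frac1{2r}
 \qquad\text{for all such }C.
\end{equation}
Fix $\pi$, and draw the graphs $\Gamma_i$ independently from $\mu_{\pi_i}$.
Then $E_\pi$ holds with probability one. Replace $\mu_0$ by $\mu_1$ in one
coordinate at a time. Once the other graphs are fixed, $E_\pi$ is a function
covered by \eqref{eq:game}. Each replacement therefore lowers the probability
by at most $1/(2r)$.

It follows that every $E_\pi$ holds with probability at least $1/2$ when all
graphs are drawn from $\mu_1$. So some tuple satisfies at least $2^{r-1}$ of
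the statements $E_\pi$. Its orbit contains at least
$2^{r-1}>2^{N^{1-\varepsilon}}$ accepted assignments, a contradiction.

\textit{(The Circuit.)}
By the minimax theorem, there is a distribution on functions $C$ with
$\mathbb E[C(\Gamma)]-\mathbb E[C(\Delta)]>1/(2r)$ for all $\Gamma\in X$ and
$\Delta\in Y$. Sample $O(r^2k^2)$ functions from it. By Hoeffding's inequality
and a union bound, some sample approximates $\mathbb E[C(\Gamma)]$ within
$1/(4r)$ for all $2^{\binom k2}$ graphs $\Gamma$. Hence there is a threshold
$\tau$ such that $X$ consists of the graphs accepted by at least $\tau$ sampled
functions. This condition has a nondeterministic circuit of polynomial size.
Since $4$-colorability is $\NP$-complete, $\NP\subseteq\coNP/\poly$.
\end{proof}

\begin{remark}\label{rem:relax}
Suppose that a scheme accepts all lex-leaders, as any selection of truncated
lex-leader constraints does. Replace its predicates for groups of order two by
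the lex-leader predicates, which have linear-size circuits. The new scheme is
composable and accepts no additional assignments. So
Theorem~\ref{thm:incomplete} applies to such schemes without any completeness
assumption.
\end{remark}

\section{Upper Bounds}

\xparagraph{Tractable Families.}
Equation~\eqref{eq:lex} turns every algorithm for the list problem into
composable complete predicates. This direction does not need the class to be
closed.

\begin{corollary}
Circuits for $\lex_G$ can be computed in polynomial time, under every naming of
the variables, in the following cases.
\begin{enumerate}
\item $G$ is a row-interchangeability group, given with its matrix arrangement.
\item $G$ is the automorphism group, acting on vertices, of a given tree,
planar graph, or graph of treewidth bounded by a fixed constant.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, join row $i$ to position $j$ if moving row $i$ there uses no
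forbidden pair. Solutions of the list problem are the perfect matchings of this
bipartite graph. In the second case, Klav\'ik, Knop and Zeman \cite{KKZ16}
showed that one can decide in polynomial time whether such a graph has an
automorphism mapping each vertex into a given list.
\end{proof}

\xparagraph{Predicates Designed Together.}
Our lower bounds concern predicates chosen independently of one another. If
each new predicate may depend on the earlier groups, quasi-polynomial time
suffices. Indeed, let $G_1,G_2,\ldots\le\Sym(\Omega)$ and put
$K_i=\langle G_1,\dots,G_i\rangle$. Let $\kappa_i$ be a canonical form for
$K_i$, that is, a map sending all members of an orbit to one member of that
orbit. Such a map is computable in quasi-polynomial time \cite{Bab19}.

Put $c_0=\mathrm{id}$ and $c_i=c_{i-1}\circ\kappa_i$. By induction, $c_i$ is a
canonical form for $K_i$, and its image lies in the image of $c_{i-1}$. The
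predicate $c_i(\theta)=\theta$ is thus complete for $K_i$ and implies all
earlier predicates. Evaluating it takes $i$ canonizations.

\section{Conclusion and Future Work}

Leaving the lexicographic order makes a single group easier to break. Once
predicates must be combined without coordination, this advantage disappears on
every class closed under renaming and parallel copies, and the list problem
decides tractability. For matrices and graphs, the same requirement raises the
known barrier from $\GI\in\coNP$ to $\NP=\coNP$.

Our arguments leave two questions open.
\begin{enumerate}
\item Theorem~\ref{thm:matrix} chooses the naming of the cells after the scheme
is fixed. Is a composable complete scheme hard on row-column groups even if it
may choose one favorable naming for each matrix size?
\item Does Theorem~\ref{thm:incomplete} hold for all composable schemes,
without completeness on groups of order two?
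\end{enumerate}

\small
\begin{thebibliography}{99}

\bibitem{AMS03}
F.~A. Aloul, I.~L. Markov, and K.~A. Sakallah.
Shatter: Efficient symmetry-breaking for Boolean satisfiability.
In \emph{DAC}, 2003.

\bibitem{ABR24}
M.~Anders, S.~Brenner, and G.~Rattan.
The complexity of symmetry breaking beyond lex-leader.
In \emph{CP}, LIPIcs 307, Article 3, 2024. arXiv:2407.04419.

\bibitem{ASS23}
M.~Anders, P.~Schweitzer, and M.~Soos.
Algorithms transcending the SAT-symmetry interface.
In \emph{SAT}, 2023. arXiv:2306.00613.

\bibitem{Bab19}
L.~Babai.
Canonical form for graphs in quasipolynomial time: Preliminary report.
In \emph{STOC}, 2019.

\bibitem{BL83}
L.~Babai and E.~M. Luks.
Canonical labeling of graphs. In \emph{STOC}, 1983.

\bibitem{CW10}
P.~J. Cameron and T.~Wu.
The complexity of the weight problem for permutation and matrix groups.
\emph{Discrete Mathematics}, 310, 2010.

\bibitem{CGLR96}
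J.~M. Crawford, M.~L. Ginsberg, E.~M. Luks, and A.~Roy.
Symmetry-breaking predicates for search problems. In \emph{KR}, 1996.

\bibitem{DBBD16}
J.~Devriendt, B.~Bogaerts, M.~Bruynooghe, and M.~Denecker.
Improved static symmetry breaking for SAT. In \emph{SAT}, 2016.

\bibitem{DH22}
J.~van Doornmalen and C.~Hojny.
A unified framework for symmetry handling. arXiv:2211.01295, 2022.

\bibitem{Dru15}
A.~Drucker.
New limits to classical and quantum instance compression.
\emph{SIAM Journal on Computing}, 44, 2015.

\bibitem{FS11}
L.~Fortnow and R.~Santhanam.
Infeasibility of instance compression and succinct PCPs for NP.
\emph{Journal of Computer and System Sciences}, 77, 2011.

\bibitem{Gal68}
D.~Gale.
Optimal assignments in an ordered set: An application of matroid theory.
\emph{Journal of Combinatorial Theory}, 4, 1968.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. Freeman, 1979.

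\bibitem{KKZ16}
P.~Klav\'ik, D.~Knop, and P.~Zeman.
Graph isomorphism restricted by lists. arXiv:1607.03918, 2016.

\bibitem{Lub81}
A.~Lubiw.
Some NP-complete problems similar to graph isomorphism.
\emph{SIAM Journal on Computing}, 10, 1981.

\bibitem{LR04}
E.~M. Luks and A.~Roy.
The complexity of symmetry-breaking formulas.
\emph{Annals of Mathematics and Artificial Intelligence}, 41, 2004.

\bibitem{Mac99}
D.~Maclagan.
Boolean term orders and the root system $B_n$. \emph{Order}, 15, 1999.

\bibitem{NW13}
N.~Narodytska and T.~Walsh.
Breaking symmetry with different orderings.
In \emph{CP}, 2013. arXiv:1306.5053.

\bibitem{ST25}
D.~Scheder and J.~Tantow.
PLS-completeness of string permutations.
In \emph{ESA}, LIPIcs 351, Article 56, 2025.

\bibitem{Wal20}
T.~Walsh.
On the complexity of breaking symmetry. arXiv:2005.08954, 2020.

\end{thebibliography}
\end{document}
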